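\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\hth}{\hat\theta}

\title{Variational Regret Bounds When the Environment Reacts:\\ A Threshold at the Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study undiscounted reinforcement learning in communicating Markov decision processes (MDPs) whose rewards and transition probabilities drift by an unknown total amount $V$. The drift may respond to the learner, with a lag of $d$ steps. Whether one can adapt to $V$ turns out to depend on how the lag compares with the diameter $D$. If $d\ge 4D+2$, we give an algorithm whose regret against the optimal non-stationary policy is of order $(1+V)^{1/3}T^{2/3}$, up to polynomial factors in the size and diameter of the MDP and logarithms. Such a bound was previously known only for drift that is fixed in advance. If $d\le 2D+1$, no algorithm has sublinear regret for all sublinear $V$. When only the rewards drift, the threshold is exactly $2D+2$.
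\end{abstract}

\section{INTRODUCTION}

A learner in a drifting MDP has to keep re-examining the options it has discarded. How often it should do so depends on the total variation $V$ of the drift over the horizon $T$. \citet{oga} showed that a learner who is told the variation can achieve regret of order $V^{1/3}T^{2/3}$, which is optimal already for bandits \citep{bgz}. They ended by asking whether this knowledge is needed. They also named an obstacle that bandits do not have: to sample a state-action pair, the learner first has to travel there.

For drift that is fixed in advance, this obstacle has proved harmless \citep{wl}. Often, however, the drift is a response to the learner. Competitors in an ad market revise their bids after watching it, and users change their habits. Travel then has a second cost. It takes time, and during that time the environment can see the learner coming. We show that this effect decides whether the variation has to be known.

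\subsection{MAIN CONTRIBUTION}

We let the environment choose the MDP at step $t$ from the history up to step $t-d$. Thus $d=1$ is a fully adaptive adversary and $d\ge T$ is an oblivious one. For MDPs of diameter at most $D$ we prove the following.

\begin{itemize}
\item For $d\ge 4D+2$, regret of order $(1+V)^{1/3}T^{2/3}$ is achievable without knowing $V$ (Theorem~\ref{thm:main}). The lag that is needed depends neither on $T$ nor on the numbers of states and actions.
\item For $d\le 2D+1$, a learner with regret $B$ in stationary MDPs has linear regret in some environment with variation $B$ (Theorem~\ref{thm:lower}). A learner who knows $V$ attains the optimal rate at every lag (Theorem~\ref{thm:anylag}), so what fails is adaptation.
\item If only the rewards drift, $d\ge 2D+2$ suffices (Theorem~\ref{thm:rewards}), and the two results meet. For bandits, where $D=0$, adaptation is impossible at lag $1$ and possible at lag $2$.
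\item For every fixed lag, the additive $T^{2/3}$ in our bound is necessary, even with two states (Theorem~\ref{thm:price}).
\end{itemize}

The reason for the threshold is that one sample of a state-action pair cannot tell hidden drift from noise, while two samples can. The learner must reach a pair, return to it and sample it again before the environment notices that it has set out. This takes $2D+2$ steps.

With drifting transitions there is a further difficulty, since the learner's route passes through the very transitions it wants to check. We overcome it by running a closed loop twice, and by proving that the success probabilities of polynomially many short loops determine the MDP in a stable way.

\subsection{RELATED WORK}

Restarting UCRL to cope with changes goes back to \citet{joa}, and \citet{oga} gave the first bounds in terms of variation. For bandits, knowledge of the amount of change was removed by \citet{ago} and \citet{cllw}, who re-explore at random times. For communicating MDPs, \citet{csz} obtained order $V^{1/4}T^{3/4}$ by widening confidence intervals. \citet{wl} obtained $V^{1/3}T^{2/3}+\sqrt T$ when the diameter is known. These adaptive guarantees are for environments fixed in advance, and Theorem~\ref{thm:price} shows that the last one cannot hold for lags much smaller than $T^{1/4}$.

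For fully adaptive adversaries, \citet{mz} showed that a bandit algorithm cannot have optimal switching regret for all numbers of switches. \citet{qw} separate oblivious from adaptive adversaries for the task of achieving optimal static and dynamic regret at once. Our lower bounds share with \citet{mz} the idea of redrawing a hidden reward in response to the learner's samples. Delay is also known to weaken adversaries in coding theory \citep{djls}. We know of no earlier result that relates the lag of an adversary to the diameter of an MDP.

Three of our tools adapt known ideas. Tracking a sequence of bounded variation with adaptive restarts is in the spirit of \citet{bw}. Trading exploration against squared estimation error is the principle behind inverse gap weighting \citep{al,fr}. Detecting a signal too weak to be estimated by means of a quadratic statistic, and the corresponding mixture lower bound, come from nonparametric testing \citep{is}.

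\section{SETTING}

There are $S$ states and $A$ actions, and we write $z=(s,a)$ for a state-action pair. At step $t=1,\dots,T$ the learner is in state $s_t$, chooses $a_t$, receives a reward $r_t\in[0,1]$ and moves to $s_{t+1}$. Given the past, the current MDP $M_t$ and $z_t=(s_t,a_t)$, the reward and the next state are independent. The reward has mean $\bar r_t(z_t)$ and the next state has law $p_t(\cdot|z_t)$. We collect parameters and observations in the vectors
\[
\theta_t(z):=\big(\bar r_t(z),\,p_t(\cdot|z)\big),\qquad X_t:=\big(r_t,\,\mathbf 1_{s_{t+1}}\big)\in\mathbb R^{1+S},
\]
so that $X_t$ has conditional mean $\theta_t(z_t)$. Norms without a subscript are Euclidean.

The diameter of an MDP is the maximum, over pairs of states, of the minimal expected time to get from one to the other. It is $0$ if there is only one state. We assume that the learner knows $T$ and an integer $D\ge0$ that bounds the diameter of every $M_t$.

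Let $v_T^*$ be the largest expected $T$-step reward that a time-dependent policy can obtain from $s_1$ in the realized sequence $M_1,\dots,M_T$. Following \citet{oga}, the regret is
\[
R_T:=v_T^*-\sum_{t=1}^T r_t .
\]

\subsection{DEFINITION OF VARIATION AND LAG}

The \emph{variation} is $V:=\sum_{t<T}v_t$, where
\[
v_t:=\max_z|\bar r_{t+1}(z)-\bar r_t(z)|+\max_z\|p_{t+1}(\cdot|z)-p_t(\cdot|z)\|_1 .
\]
Let $\mathcal H_u:=(s_1,a_1,r_1,\dots,a_u,r_u,s_{u+1})$, which is trivial for $u\le0$. An environment has \emph{lag} $d\ge1$ if each $M_t$ is a function of $\mathcal H_{t-d}$ and of a private random seed. The environment may know the algorithm, but not its coin flips. An environment with lag $d$ also has every smaller lag. Note that $V$ is in general random.

Fix a confidence parameter $\delta\in(0,1)$ and put
\[
L:=8\ln(2SAT/\delta),\qquad \beta:=\sqrt{2(S+1)L},\qquad \Psi:=2SA(D+1)L .
\]
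We write $x\lesssim y$ if $x\le\Psi^c y$ for an absolute constant $c$.

\section{ALGORITHM}

Probing UCRL (Algorithm~\ref{alg}) works in \emph{phases}. A phase has a parameter $\ell$, a power of two with $\ell^3\le T$, which stands for the guess $V\le T/\ell^3$. When a test refutes the guess, $\ell$ is halved and all data are discarded.

The steps of a phase are divided into \emph{blocks} of $\ell$ steps and, separately, into \emph{slots} of $4D+2$ steps. A few random slots are used for probes. All other steps are \emph{ordinary}, and only these count as \emph{samples} of the pair played.

\begin{algorithm}[ht]
\caption{Probing UCRL}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\sS,\sA,T,D,\delta$, and a power of two $\ell_0\le T^{1/3}$.
\FOR{$\ell=\ell_0,\ell_0/2,\dots,1$}
\STATE Reset all counts and statistics. Initialize each $\hth(z)$ to an arbitrary mean reward in $[0,1]$ and an arbitrary transition law.
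\REPEAT
\IF{a slot begins, it fits within the horizon, and a fresh coin of bias $1/\ell$ shows heads}
\STATE Spend the slot on a probe and add its output to $Y$.
\ELSE
\STATE Play a maximizing action in \eqref{eq:bellman}. Update counts, estimates and statistics.
\ENDIF
\UNTIL{$\ell>1$ and one of the inequalities \eqref{eq:tests} is violated}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Estimates.}
For $n\in\{1,2,4,\dots,\ell\}$, the \emph{level-$n$ samples} of $z$ are the first $n$ samples of $z$ in each block. Level $\ell$ thus contains all samples. A \emph{window} is a set of consecutive level-$n$ samples of one pair, for some $n$.

The samples of $z$ are divided into \emph{runs}, during which the estimate $\hth(z)=(\hat r(z),\hat p(\cdot|z))$ is constant. After each sample we check whether some window $I$ within the current run satisfies
\begin{equation}\label{eq:update}
\Big\|\sum_{i\in I}\big(X_i-\hth(z)\big)\Big\|>4\beta\sqrt{|I|}.
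\end{equation}
If so, we replace $\hth(z)$ by the average of $X_i$ over one such window, and the next sample of $z$ starts a new run. We call this an \emph{update}, and let $U$ be the number of updates in the phase so far.

\paragraph{Optimistic policy.}
Let $n_t(z)$ be the number of samples of $z$ before step $t$ in the current block, and set
\[
w_t(z):=4\cdot2^{-\lfloor\log_2\max(1,n_t(z))\rfloor}.
\]
Unlike the confidence radii of UCRL, these radii are reset in every block and shrink like $1/n_t(z)$. The learner solves
\begin{equation}\label{eq:bellman}
\tilde\rho+h(s)=\max_a\Big\{\hat r(s,a)+w_t(s,a)+\max_{p:\ \|p-\hat p(\cdot|s,a)\|_1\le w_t(s,a)}p\cdot h\Big\}
\end{equation}
for $(\tilde\rho,h)$, where $p$ ranges over distributions on $\sS$. This is the optimality equation of an extended MDP in the sense of \citet{joa}. That MDP is equivalent to a finite one, and it is communicating because all radii are positive. Hence a solution exists \citep{put}, and $0\le\tilde\rho\le5$. The solution is recomputed only when $\hth$ or $w_t$ changes.

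\paragraph{Correlation statistics.}
Let $n,m\in\{1,2,4,\dots,\ell\}$. Within each run, cut the level-$n$ samples into consecutive \emph{groups} of $2m$ samples, the last of which may be incomplete. For a complete group $G$ with first half $G'$ and second half $G''$, put
\[
Q_G:=\frac2m\Big\langle\sum_{i\in G'}(X_i-\hth),\ \sum_{i\in G''}(X_i-\hth)\Big\rangle ,
\]
where $\hth$ is the estimate of that run. For incomplete groups put $Q_G:=0$. Let $Q_{n,m}$ be the sum of $Q_G$ over all groups of all pairs.

\paragraph{Probes.}
Let $s_0$ be the current state, $\hat M$ the MDP with parameters $\hth$, and $q:=1/(2D+2)$. For each state $s$, dynamic programming gives a time-dependent policy $\pi_s$ that maximizes, from every starting state, the probability of reaching $s$ within $D$ steps in $\hat M$. It stops on arrival or after $D$ steps. Let $\hat g(s',s)$ be this probability when starting in $s'$, so that $\hat g(s,s)=1$.

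If $\hat g(s',s)<q$ for some $s',s$, the probe outputs $y:=1$. Otherwise it draws one of the following $S+2S^2A$ \emph{loops} uniformly at random.
\begin{itemize}
\item Loop $(s)$: reach $s$ by $\pi_s$, then reach $s_0$ by $\pi_{s_0}$.
\item Loop $(s,a,b,s')$, where $b\in\{0,1\}$: reach $s$ by $\pi_s$ and play $a$. Turn the reward $r$ into a random bit with mean $r$. If the bit is $b$ and the next state is $s'$, reach $s_0$ by $\pi_{s_0}$.
\end{itemize}
A loop \emph{succeeds} if all its parts do. Let $\hat u$ be the success probability of the chosen loop in $\hat M$. The learner attempts the loop, and after a success it attempts it once more. With $I_1$ the indicator of a first success and $I_2$ the indicator of two successes, the output is
\[
y:=I_2-2\hat uI_1+\hat u^2\in[-1,1].
\]
This takes at most $4D+2$ steps. Any remaining steps of the slot are played arbitrarily. We write $Y$ for the sum of the outputs in the phase so far.

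\paragraph{Tests.}
Let $\Gamma:=\Psi^{c_0}$, where $c_0$ is the absolute constant from Lemma~\ref{lem:null}. A phase with $\ell>1$ continues as long as
\begin{equation}\label{eq:tests}
U\le\frac{\Gamma T}{\ell^2},\qquad Y\le\frac{\Gamma T}{\ell^2},\qquad
Q_{n,m}\le\Gamma\Big(\frac T{\ell^2}+\frac{T\sqrt m}{\ell^3}+\sqrt{\frac{nT}{\ell m}}\Big)\ \text{ for all }n,m.
\end{equation}

\section{MAIN RESULT}

\begin{theorem}\label{thm:main}
Let $\ell_0$ be the largest power of two with $\ell_0\le T^{1/3}$. In every environment with lag $d\ge4D+2$, with probability at least $1-\delta$ Probing UCRL has regret
\[
R_T\lesssim(1+V)^{1/3}\,T^{2/3}.
\]
\end{theorem}

The algorithm uses no information about $V$, and the bound is in terms of the realized variation. For $V\ge1$ it is optimal in $V$ and $T$ up to logarithms, even against oblivious environments \citep{bgz}. If the lag is halved, the conclusion fails completely.

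\begin{theorem}\label{thm:lower}
Let $D\ge0$, $d\le2D+1$ and $B,V_0\ge1$. Suppose that a learner has $\E R_T\le B$ in every stationary MDP with $D+1$ states, two actions and diameter $D$. Then there is an environment of such MDPs, with lag $d$, constant transition probabilities and $V\le V_0$ surely, in which
\[
\E R_T\ge\frac{T\min\{1,V_0/B\}}{672(D+1)}-1 .
\]
\end{theorem}

Taking $V_0=B$ shows that below the threshold no learner has regret $o(T)$ whenever $V=o(T)$. The trade-off in Theorem~\ref{thm:lower} is attained by our algorithm when the probes are switched off.

\begin{theorem}\label{thm:anylag}
Let $T^{2/3}\le B\le T$, and let $\ell_0$ be the largest power of two with $\ell_0\le T/B$. For every lag, with probability at least $1-\delta$ Algorithm~\ref{alg} without probes has regret
\[
R_T\lesssim B+V^{1/3}T^{2/3}+TV/B .
\]
\end{theorem}

If a bound $V\le V_0$ with $1\le V_0\le T$ is known, the choice $B=V_0^{1/3}T^{2/3}$ gives the optimal rate at every lag. So the threshold is entirely a matter of not knowing the variation.

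\section{ANALYSIS}

We use the inequalities of \citet{azuma} and \citet{freedman} in the following form. Consider a sum of $N$ martingale differences, each at most $c$ in absolute value. With probability at least $1-2e^{-L}$, its absolute value is at most $c\sqrt{2NL}$. If the conditional variances are at most $\sigma^2$, the same holds with the bound $\sigma\sqrt{2NL}+cL$.

All our filtrations contain the seed of the environment. We apply the two inequalities to the sums named below, for each $\ell$ and each number of terms, padding with zeros where a sequence ends early. These are fewer than $(2SAT)^8/2$ sums. Hence all the bounds hold together with probability at least $1-\delta$, and we assume this from now on.

In particular, let $\xi_i:=X_i-\theta_i(z_i)$. Whether a step is a level-$n$ sample of $z$ is known before its outcome. Applying Azuma's inequality to each coordinate therefore gives
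\begin{equation}\label{eq:noise}
\Big\|\sum_{i\in I}\xi_i\Big\|\le\beta\sqrt{|I|}\qquad\text{for every window }I.
\end{equation}
The same inequality shows that a phase contains $\lesssim T/\ell+\sqrt T\lesssim T/\ell$ probe steps.

Up to Lemma~\ref{lem:null} we fix a phase and a moment at which its tests are evaluated. Sums run over the part of the phase up to that moment, while $V$ is always the variation over the whole horizon. Up to that lemma, the hidden constants do not depend on $c_0$. With $\hth_t$ the estimate in force at step $t$, define
\[
\eps_t(z):=\theta_t(z)-\hth_t(z),\qquad \Delta_t:=\max_z\|\eps_t(z)\|\le2,\qquad
e_t:=\max_z\big(\|\eps_t(z)\|_1-w_t(z)\big)_+ .
\]
Thus the \emph{excess} $e_t$ measures by how much optimism fails at step $t$. For a sample $i$ we abbreviate $\eps_i:=\eps_i(z_i)$, and we let $\Err_n$ be the sum of $\|\eps_i\|^2$ over the level-$n$ samples of all pairs.

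\subsection{TRACKING THE PARAMETERS}

For a window $I$, let $V(I)$ be the variation between the steps of its first and last samples. Call $I$ \emph{calm} if $|I|\,V(I)^2\le1$. Every window $I$ can be cut into at most
\begin{equation}\label{eq:cut}
1+(2|I|)^{1/3}V(I)^{2/3}
\end{equation}
calm windows. To see this, cut greedily. For each piece $J$ but the last, adding the next sample gives a window $J^+$ that is not calm, so $1<(2|J|)^{1/3}V(J^+)^{2/3}$. Now sum over $J$ and apply H\"older's inequality, using $\sum_JV(J^+)\le V(I)$.

\begin{lemma}\label{lem:track}
Let $I$ be a window within one run.
\begin{enumerate}
\item[(a)] $\|\sum_{i\in I}(X_i-\hth)\|\le5\beta\sqrt{|I|}$ and $\|\sum_{i\in I}\eps_i\|\le6\beta\sqrt{|I|}$.
\item[(b)] If $I$ is calm, then $\|\eps_i\|\le7\beta/\sqrt{|I|}$ for all $i\in I$.
\item[(c)] $\sum_{i\in I}\|\eps_i\|^2\le49\beta^2\big(1+(2|I|)^{1/3}V(I)^{2/3}\big)$.
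\end{enumerate}
Moreover, $U+\Err_\ell\lesssim1+T^{1/3}V^{2/3}$.
\end{lemma}

\begin{proof}
Without its last sample, $I$ does not satisfy \eqref{eq:update}. The last sample contributes at most $2\le\beta$. Together with \eqref{eq:noise} this gives (a). Each $\eps_i$ is within $V(I)$ of the average of the $\eps_j$ over $I$, which gives (b). Then (c) follows from \eqref{eq:cut}.

For the last claim, cut all samples of a pair $z$ into calm pieces, and consider the updates made in one piece $J$. All but the first are caused by windows contained in $J$. Let $I_1,I_2\subseteq J$ cause two successive updates. Between them the estimate is the average over $I_1$, so
\[
\|\eps_i\|\le\beta/\sqrt{|I_1|}+V(J)\le2\beta/\sqrt{|I_1|}\qquad(i\in I_2).
\]
By \eqref{eq:update} and \eqref{eq:noise},
$4\beta\sqrt{|I_2|}<\beta\sqrt{|I_2|}+2\beta|I_2|/\sqrt{|I_1|}$, whence $|I_2|>2|I_1|$. So $J$ contains at most $2+\log_2T$ updates, and \eqref{eq:cut} bounds $U$. Finally, the intersections of the pieces with the runs are calm, and by (b) each contributes at most $49\beta^2$ to $\Err_\ell$.
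\end{proof}

\subsection{MEASURING THE ESTIMATION ERROR}

The learner cannot observe $\Err_n$. The next lemma shows that $Q_{n,m}$ approximates it from both sides, even if the environment correlates its drift with the past noise.

\begin{lemma}\label{lem:corr}
For all $n,m\in\{1,2,4,\dots,\ell\}$,
\[
|Q_{n,m}-\Err_n|\lesssim1+U+V\sqrt m+\sqrt{nT/(\ell m)} .
\]
\end{lemma}

\begin{proof}
For a group $G$, let $\eps_G$ be the error $\eps_i$ at its first sample. Let $\xi'$ and $\xi''$ be the sums of $\xi_i$ over $G'$ and $G''$. In an incomplete group these halves may be partly filled. Put
\[
x_i:=2\eps_G\quad(i\in G'),\qquad x_i:=2\eps_G+\tfrac2m\xi'\quad(i\in G''),
\]
and replace $x_i$ by $0$ if its norm exceeds $12\beta/\sqrt m$. The weights $x_i$ are predictable, and there are at most $2SAnT/\ell$ level-$n$ samples. Hence $W_G:=\sum_{i\in G}\langle x_i,\xi_i\rangle$ satisfies $|\sum_GW_G|\lesssim\sqrt{nT/(\ell m)}$ by Azuma's inequality.

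Let $\Err_G:=\sum_{i\in G}\|\eps_i\|^2$. We claim that
\begin{equation}\label{eq:group}
|Q_G-\Err_G-W_G|\lesssim\mathbf 1\{G\text{ is incomplete}\}+V(G)\sqrt m .
\end{equation}
Summing \eqref{eq:group} proves the lemma, since there are at most $U+SA$ incomplete groups and $\sum_GV(G)\le SA\,V$.

For every group, Lemma~\ref{lem:track} gives $|Q_G|\le50\beta^2$ and $\Err_G\lesssim1+V(G)\sqrt m$. As $x_i$ is constant on each half, \eqref{eq:noise} gives $|W_G|\le24\beta^2$. This proves \eqref{eq:group} if $G$ is incomplete. It also does so if $G$ is not calm, because then $V(G)\sqrt{2m}>1$.

Now let $G$ be complete and calm. By Lemma~\ref{lem:track}(b), $\|\eps_i\|\le5\beta/\sqrt m$ on $G$, so no weight has been replaced by $0$. Expanding the product,
\[
\tfrac2m\big\langle m\eps_G+\xi',\,m\eps_G+\xi''\big\rangle=2m\|\eps_G\|^2+W_G .
\]
The two vectors on the left have norm at most $6\beta\sqrt m$. They differ from the two sums in $Q_G$ by at most $mV(G)\le\sqrt m$ in norm. So the left side is within $O(\beta V(G)\sqrt m)$ of $Q_G$. Likewise $2m\|\eps_G\|^2$ is within $O(\beta V(G)\sqrt m)$ of $\Err_G$. This gives \eqref{eq:group}.
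\end{proof}

\subsection{OPTIMISM}

We now pass from errors at the sampled steps to errors at all steps. Call an ordinary step \emph{early} if $w_t(z)=4$ for some $z$, and let $N_0$ be the number of early steps.

\begin{lemma}\label{lem:blocks}
For every level $n$,
\begin{align}
\sum_te_t&\lesssim T/n+\ell\,(\Err_n+U+V),\label{eq:excess}\\
\sum_t\Delta_t^2&\lesssim\ell\,(\Err_1+U+V)+N_0+T/\ell.\label{eq:delta}
\end{align}
\end{lemma}

\begin{proof}
Blocks that contain an update contribute $O(\ell U)$ to either sum. Consider a block without updates, let $v$ be the variation within it, and fix a pair $z$ that has $N$ samples in it.

If $N=0$, then $w_t(z)=4>\|\eps_t(z)\|_1$ throughout the block. Otherwise let $j:=\min(N,n)$, and let $Z$ be the sum of $\|\eps_i\|_1^2$ over the first $j$ samples. One of these has $\|\eps_i\|_1\le\sqrt{Z/j}\le1/j+Z$. Since $w_t(z)\ge1/N$, every step $t$ of the block satisfies
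\[
\|\eps_t(z)\|_1\le1/j+Z+v\le w_t(z)+1/n+Z+v .
\]
Summing over steps, blocks and pairs gives \eqref{eq:excess}.

At an ordinary step that is not early, every pair $z$ has already been sampled in the block. If $i$ is its first sample there, then $\|\eps_t(z)\|\le\min(2,\|\eps_i\|+v)$, so $\|\eps_t(z)\|^2\le2\|\eps_i\|^2+4v$. Early steps and probe steps contribute at most $4$ each. This gives \eqref{eq:delta}.
\end{proof}

Define the regret $R$ of the phase as the optimal expected reward over its steps, from the best starting state and in the realized MDPs, minus the reward collected. Then $R_T$ is at most the sum of the regrets of the phases.

\begin{lemma}\label{lem:regret}
$\max(R,N_0)\lesssim T/\ell+U+\sum_te_t$.
\end{lemma}

\begin{proof}
An \emph{episode} is a maximal interval of ordinary steps within a block on which $\hth$ and $w_t$ are constant. Each radius changes at most $\log_2\ell$ times within a block, so there are $\lesssim T/\ell+U$ episodes. Also $\sum_tw_t(z_t)\lesssim T/\ell$, where the sum is over ordinary steps. Let $\spn(h):=\max h-\min h$. Call an episode \emph{regular} if its solution of \eqref{eq:bellman} has $\spn(h)\le\Lambda:=10D$. This is known when the episode starts.

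For each $z=(s,a)$, the segment from $\hat p(\cdot|z)$ to $p_t(\cdot|z)$ contains a distribution that is admissible in \eqref{eq:bellman} and within $\ell_1$-distance $e_t$ of $p_t(\cdot|z)$. Therefore
\begin{equation}\label{eq:dual}
\tilde\rho+h(s)\ge\hat r(z)+w_t(z)+p_t(\cdot|z)\cdot h-e_t\,\spn(h)/2 .
\end{equation}
So in the fixed MDP $M_t$, any action increases $h$ by at most $5+e_t\spn(h)/2$ in expectation. Following a fastest policy from a minimizer of $h$ to a maximizer, optional stopping gives
\[
\spn(h)\le D\big(5+e_t\,\spn(h)/2\big).
\]
If $e_t\le1/(D+1)$, this implies $\spn(h)\le\Lambda$. Hence irregular episodes contain at most $(D+1)\sum_te_t$ steps in total. On these steps and on probe steps, we bound the regret by $1$ per step.

Consider a regular episode. Since $\hat r(z)+w_t(z)\ge\bar r_t(z)-e_t$, inequality \eqref{eq:dual} gives for all $z=(s,a)$
\begin{equation}\label{eq:up}
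\bar r_t(z)+p_t(\cdot|z)\cdot h-h(s)\le\tilde\rho+(\Lambda+1)e_t .
\end{equation}
Fix the realization. By telescoping, no policy earns more than $\sum_t(\tilde\rho+(\Lambda+1)e_t)+\Lambda$ in expectation over the steps of the episode.

For the pair $z_t$ that is played, the optimistic reward and transition law are each within $2w_t(z_t)+e_t$ of the true ones. Thus
\[
\bar r_t(z_t)+p_t(\cdot|z_t)\cdot h-h(s_t)\ge\tilde\rho-(\Lambda+1)\big(2w_t(z_t)+e_t\big).
\]
Sum this over the regular episodes. The terms $h(s_{t+1})-h(s_t)$ telescope within episodes, and Azuma's inequality applies to $r_t-\bar r_t(z_t)+h(s_{t+1})-p_t(\cdot|z_t)\cdot h$. We obtain
\begin{equation}\label{eq:low}
\sum_{t\text{ in regular episodes}}(\tilde\rho-r_t)\lesssim T/\ell+U+\sum_te_t ,
\end{equation}
which proves the bound on $R$.

The same argument gives \eqref{eq:low} for the sum over the regular episodes that consist of early steps. In these, some pair has optimistic reward at least $4$ and may loop back to its own state, so $\tilde\rho\ge4$. Each of their steps then adds at least $3$ to the left side of \eqref{eq:low}. This bounds $N_0$.
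\end{proof}

\subsection{IDENTIFYING AN MDP FROM ITS LOOPS}

Let $M$ be a fixed MDP with parameters $\theta$. The \emph{outcome} $o=(b,s')$ of a step consists of the reward bit and the next state. Write $P(o|z)$ and $\hat P(o|z)$ for its law in $M$ and in $\hat M$. These laws are within total variation distance $\|\theta(z)-\hth(z)\|_1$. By coupling step by step, the laws of $j$ outcomes under any strategy are within total variation distance $j\max_z\|\theta(z)-\hth(z)\|_1$. We call this the \emph{coupling bound}.

\begin{lemma}\label{lem:loops}
Let $M$ have diameter at most $D$, and let $\Delta:=\max_z\|\theta(z)-\hth(z)\|$. For every starting state, the expected output $F$ of a probe in $M$ satisfies $\Delta^2\lesssim F\lesssim\Delta^2$.
\end{lemma}

\begin{proof}
By Markov's inequality, in $M$ every state can be reached from every other within $D$ steps with probability at least $1/(D+1)=2q$. If some $\hat g(s',s)<q$, the coupling bound therefore gives $1\lesssim\Delta$. In this case $F=1$ and $\Delta\le2$, so the claim holds.

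Now assume $\hat g\ge q$ everywhere. For a loop with success probability $u$ in $M$, the expected output is $u^2-2\hat uu+\hat u^2=(u-\hat u)^2$. Let $\eta$ be the maximum of $|u-\hat u|$ over all loops. Then $\eta^2/(S+2S^2A)\le F\le\eta^2$, and the coupling bound gives $\eta\lesssim\Delta$. It remains to show $\Delta\lesssim\eta$.

Let $g(s',s)$ be the probability that $\pi_s$ reaches $s$ from $s'$ in $M$, and put
\[
f(s):=\frac{g(s_0,s)}{\hat g(s_0,s)},\qquad f'(s):=\frac{g(s,s_0)}{\hat g(s,s_0)} .
\]
Both functions take values in $[0,1/q]$, and $f(s_0)=1$. Let $z=(s,a)$ and $o=(b,s')$. In $M$, the loops $(s')$ and $(s,a,b,s')$ succeed with probabilities $g(s_0,s')g(s',s_0)$ and $g(s_0,s)P(o|z)g(s',s_0)$, and likewise in $\hat M$. Dividing by the factors $\hat g$ gives
\[
|f(s')f'(s')-1|\le\eta/q^2,\qquad |f(s)P(o|z)f'(s')-\hat P(o|z)|\le\eta/q^2 .
\]
Multiply the second inequality by $f(s')$ and use the first to eliminate $f'$:
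\begin{equation}\label{eq:gauge}
\big|f(s)P(o|z)-\hat P(o|z)f(s')\big|\le2\eta/q^3 .
\end{equation}
Summing over the $2S$ outcomes shows that $f$ is almost harmonic in $\hat M$ under every action:
\[
\big|f(s)-\hat p(\cdot|s,a)\cdot f\big|\le\eta':=4S\eta/q^3 .
\]
Let $s^+$ maximize and $s^-$ minimize $f$, and run $\pi_{s^-}$ from $s^+$ in $\hat M$. It takes at most $D$ steps, so the expected value of $f$ at the final state is at least $f(s^+)-D\eta'$. It reaches $s^-$ with probability at least $q$, so the same expectation is at most $f(s^+)-q\,\spn(f)$. Hence $|f-1|\le\spn(f)\le D\eta'/q$ everywhere. Inserting this into \eqref{eq:gauge} yields
\[
|P(o|z)-\hat P(o|z)|\le2\eta/q^3+2D\eta'/q .
\]
The coordinates of $\theta(z)$ and $\hth(z)$ are marginals of these laws, so $\Delta\lesssim\eta$.
\end{proof}

The next lemma is the only place where the lag is used.

\begin{lemma}\label{lem:probes}
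If the lag is at least $4D+2$, then
\[
\ell Y\lesssim\sum_t\Delta_t^2+V+T/\ell
\qquad\text{and}\qquad
\sum_t\Delta_t^2\lesssim\ell\max(Y,0)+V+U+T/\ell .
\]
\end{lemma}

\begin{proof}
Let slot $j$ begin at step $t_j$, and condition on everything that precedes its coin flip. All MDPs of the slot are functions of the seed and of $\mathcal H_{t_j-1}$. So they are already determined, and they are the same whether or not a probe takes place.

Let $V_j$ be the variation within the slot, and let $F_j$ be the expected output of a probe in the fixed MDP $M_{t_j}$. By the coupling bound, the contribution of the slot to $Y$ has conditional mean within $2(4D+2)V_j/\ell$ of $F_j/\ell$. Its conditional second moment is at most $1/\ell$. Freedman's inequality and $\ell^3\le T$ give
\[
\Big|\ell Y-\sum_jF_j\Big|\lesssim V+\sqrt{T\ell}\le V+T/\ell .
\]
By Lemma~\ref{lem:loops}, $\Delta_{t_j}^2\lesssim F_j\lesssim\Delta_{t_j}^2$, and the first claim follows. For the second, note that $\Delta_t^2\le2\Delta_{t_j}^2+4V_j$ throughout a slot without updates. At most $U+1$ slots contain an update or extend beyond the horizon.
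\end{proof}

\subsection{PROOF OF THEOREMS \ref{thm:main} AND \ref{thm:anylag}}

Assume that the lag is at least $4D+2$, or that the probes are switched off, in which case $Y=0$. We first show that a correct guess is never refuted.

\begin{lemma}\label{lem:null}
There is an absolute constant $c_0$ such that, if $V\le T/\ell^3$, the phase with parameter $\ell$ satisfies \eqref{eq:tests} and $N_0\le\Gamma T/\ell$ whenever its tests are evaluated.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:track} gives $U\lesssim T/\ell^2$ and $\Err_n\le\Err_\ell\lesssim T/\ell^2$. Then Lemma~\ref{lem:corr} gives the bound on $Q_{n,m}$, up to a factor $\Psi^c$. By \eqref{eq:excess} with $n=\ell$ we have $\sum_te_t\lesssim T/\ell$, and so $N_0\lesssim T/\ell$ by Lemma~\ref{lem:regret}. Now \eqref{eq:delta} gives $\sum_t\Delta_t^2\lesssim T/\ell$, and Lemma~\ref{lem:probes} gives $Y\lesssim T/\ell^2$. None of the hidden exponents depends on $c_0$, so we can take $c_0$ to be the largest of them.
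\end{proof}

We may assume $V\le T$, since otherwise both theorems are trivial. A phase with $\ell<\ell_0$ is entered only if $V>T/(2\ell)^3$. So every phase satisfies
\begin{equation}\label{eq:ell}
T/\ell\le T/\ell_0+2V^{1/3}T^{2/3}.
\end{equation}
There are at most $1+\log_2T$ phases, and a phase with $\ell=1$ has regret at most $T=T/\ell$.

Consider the end of a phase with $\ell>1$. Between two evaluations of the tests, each statistic changes by at most $50\beta^2$. Hence \eqref{eq:tests} still holds with $\lesssim$ in place of $\le$. Lemma~\ref{lem:regret} then gives $R\lesssim T/\ell+\sum_te_t$. We bound the total excess in two ways.

\emph{Using the correlation statistics.} Let $\bar V:=\max(V,T/\ell^3)$. Let $n$ be the largest power of two with $n^3\le T/\bar V$, and let $m$ be the smallest power of two with $m\ge\max(1,n^3\ell/T)$. Both are at most $\ell$, and
\[
\sqrt{\frac{nT}{\ell m}}\le\frac T{\ell n},\qquad \bar V\sqrt m\le2\bar V+2\sqrt{\bar V\ell}.
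\]
By Lemma~\ref{lem:corr} and the tests, $\Err_n\lesssim T/\ell^2+T/(\ell n)+\bar V+\sqrt{\bar V\ell}$. Insert this into \eqref{eq:excess}. Since $T/n\le2\bar V^{1/3}T^{2/3}$ and $\ell\sqrt{\bar V\ell}\le\sqrt{\bar VT}\le\bar V^{1/3}T^{2/3}$, we obtain
\begin{equation}\label{eq:A}
\sum_te_t\lesssim T/\ell+V^{1/3}T^{2/3}+\ell V .
\end{equation}
Together with \eqref{eq:ell} and $\ell\le\ell_0\le T/B<2\ell_0$, this proves Theorem~\ref{thm:anylag}.

\emph{Using the probes.} By Lemma~\ref{lem:probes} and the tests, $\sum_t\Delta_t^2\lesssim T/\ell+V$. As $e_t\lesssim\Delta_t$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:B}
\sum_te_t\lesssim T/\sqrt\ell+\sqrt{TV}.
\end{equation}

Neither \eqref{eq:A} nor \eqref{eq:B} is good enough alone. But $\sqrt{TV}\le V^{1/3}T^{2/3}$, and
\[
\min\big(\ell V,\ T/\sqrt\ell\big)\le(\ell V)^{1/3}\big(T/\sqrt\ell\big)^{2/3}=V^{1/3}T^{2/3}.
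\]
So $R\lesssim T/\ell+V^{1/3}T^{2/3}$ in every phase. With \eqref{eq:ell} and $T/\ell_0\le2T^{2/3}$, this proves Theorem~\ref{thm:main}.\qed

\subsection{PROOF OF THEOREM \ref{thm:lower}}

It suffices to treat $d=2D+1$. The states $0,\dots,D$ form a directed cycle, and the learner starts in $0$. The action \emph{go} moves one step along the cycle. It pays $1/2$, except in state $D$, where it pays a Bernoulli reward with mean $\mu_t$. In state $0$, the action \emph{stay} remains there and pays $\rho_0:=\frac12+\frac1{4(D+1)}$. In all other states \emph{stay} acts like \emph{go}. The diameter is $D$.

A \emph{departure} is a step at which \emph{go} is played in state $0$. Let $\tau_1<\tau_2<\cdots$ be the departures, so that $\tau_{j+1}\ge\tau_j+D+1$. Let $k(t)$ be the number of departures at steps up to $t-2D-1$.

First let $\mu_t\equiv1/2$. Then $v_T^*=T\rho_0$, and each full lap costs $1/4$ in expectation. So the expected number of departures is at most $4B+1\le5B$, and Markov's inequality gives $\sum_t\Pr(k(t)<10B)\ge T/2$. Put $K:=\lfloor V_0\rfloor$. The integers in $[0,10B)$ are covered by $\lceil10B/K\rceil\le21\max(1,B/V_0)$ ranges of $K$ consecutive integers. One such range $\mathcal K$ therefore satisfies
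\[
W:=\E\,\big|\{t:k(t)\in\mathcal K\}\big|\ge T\min\{1,V_0/B\}/42 .
\]

Now draw independent fair bits $\sigma_0,\sigma_1,\dots$. Let $\mu_t:=\sigma_{k(t)}$ if $k(t)\in\mathcal K$, and $\mu_t:=1/2$ otherwise. This environment has lag $2D+1$ and variation at most $K$.

Lap $j$ collects its Bernoulli reward at step $\tau_j+D$, and $k(\tau_j+D)=j-1$. So every lap sees a fresh fair bit, and the learner's history has exactly the same law as in the stationary MDP. In particular $W$ is unchanged, and the learner's expected reward is at most $T\rho_0$.

The set $J_k:=\{t:k(t)=k\}$ is an interval determined by $\tau_k$ and $\tau_{k+1}$, and so it is independent of $\sigma_k$. It has length at least $D+1$ unless it is cut off by the horizon. Consider the policy that runs $\lfloor|J_k|/(D+1)\rfloor$ laps within each $J_k$ with $k\in\mathcal K$ and $\sigma_k=1$, and stays in state $0$ otherwise. Each of these laps gains $1/4$ over staying. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, and at most one nonempty interval is cut off,
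\[
\E R_T\ge\E v_T^*-T\rho_0\ge\frac14\Big(\frac{W/2}{2(D+1)}-\frac12\Big)\ge\frac{T\min\{1,V_0/B\}}{672(D+1)}-1 .\qquad\qed
\]

\section{DISCUSSION AND EXTENSIONS}

The environment in Theorem~\ref{thm:lower} changes only the rewards. For such environments a shorter probe is available, and the threshold can be located exactly.

\begin{theorem}\label{thm:rewards}
Suppose that the transition probabilities are unknown but constant in time. Then a variant of Probing UCRL satisfies the bound of Theorem~\ref{thm:main} for every lag $d\ge2D+2$.
\end{theorem}

\begin{proof}
Use slots of $2D+2$ steps, and add the test $N_0\le\Gamma T/\ell$. A probe now draws $z=(s,a)$ uniformly, runs $\pi_s$, plays $a$, runs $\pi_s$ again and plays $a$ again. If both runs reach $s$, it outputs $(b'-\hat r(z))(b''-\hat r(z))$, where $b'$ and $b''$ are the two reward bits. Otherwise it outputs $0$.

In a fixed MDP the bits are independent of the route. So the expected output is
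\[
F=\frac1{SA}\sum_zP_z\,\big(\bar r(z)-\hat r(z)\big)^2\le\Delta^2,
\]
where $P_z$ is the probability that both runs reach $s$. Let $\Delta^p:=\max_z\|p(\cdot|z)-\hat p(\cdot|z)\|_1$. If $\Delta^p\le q/(2D+2)$, the coupling bound for the states alone gives first $\hat g\ge3q/2$ and then $g\ge q$, so that $P_z\ge q^2$. Otherwise $1\lesssim\Delta^p$. In both cases
\[
F\le\Delta^2\lesssim F+(\Delta^p)^2 .
\]
With this in place of Lemma~\ref{lem:loops}, Lemma~\ref{lem:probes} holds for lag $2D+2$, with the extra term $\sum_t(\Delta_t^p)^2$ in its second bound. Lemma~\ref{lem:null} uses only the first bound, and it already covers the new test.

It remains to bound the extra term. The transition coordinates of $\eps_i$ are constant within a run. By Lemma~\ref{lem:track}(a), their squared norms sum to at most $36\beta^2$ over each run. The proof of \eqref{eq:delta}, applied to these coordinates, which have no variation, gives
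\[
\sum_t(\Delta_t^p)^2\lesssim\ell(1+U)+N_0+T/\ell .
\]
By the tests this is $\lesssim T/\ell$. Hence \eqref{eq:B} holds, and the rest of the proof is unchanged.
\end{proof}

For $V=0$, Theorem~\ref{thm:main} gives $T^{2/3}$, whereas $\sqrt T$ is possible against oblivious drift. The next theorem shows that this loss is unavoidable at any fixed lag. Here the cause is the reward that is lost by travelling.

\begin{theorem}\label{thm:price}
There is an absolute constant $c>0$ such that the following holds for all $B,C\ge1$ and $1\le d\le T$. Suppose that, for every $V_0\ge0$, a learner has $\E R_T\le B+CV_0^{1/3}T^{2/3}$ in all environments with lag $d$, two states, two actions, diameter $1$ and $V\le V_0$. Then $B\ge c\,C^{-2}(T/d)^{2/3}$.
\end{theorem}

\begin{proof}
Put $K:=\lceil20B\rceil$ and $\alpha:=(100Kd^2)^{-1/4}$. We may assume $B\le c(T/d)^{2/3}$. For small $c$ this implies
\[
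Kd\le T/100\qquad\text{and}\qquad K\le\alpha T/100 .
\]
In each of the states $0$ and $1$, the learner can \emph{move} to the other state for reward $0$, or \emph{stay}. Staying in the initial state $0$ pays $\rho_0:=1/2+\alpha/4$. Staying in $1$ pays a Bernoulli reward with mean $\mu_t$.

Let $k(t)$ be the number of departures from $0$ at steps up to $t-d$. Call step $t$ \emph{active} if $k(t)<K$ and $s_{t-d+1}=0$, where $s_u:=0$ for $u\le1$. For each $k<K$, the active steps with $k(t)=k$ form an interval $J_k$.

First let $\mu_t\equiv1/2$. The regret is then at most $B$. So the expected number of departures is at most $2B$, and the expected time in state $1$ is at most $4B/\alpha\le T/10$. By Markov's inequality there are $K$ or more departures with probability at most $1/10$. Hence the expected number of active steps is at least $0.8\,T$.

Now draw independent uniform signs $\sigma_k$. Let $\mu_t:=(1+\sigma_k\alpha)/2$ on $J_k$, and $\mu_t:=1/2$ at inactive steps. This environment has lag $d$ and variation at most $K\alpha$.

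The learner can be in state $1$ during $J_k$ only in the $d-1$ steps that follow departure $k+1$. So we may generate these rewards in advance, as a table with $K$ independent rows of $d$ bits. The two environments then differ only in the law of the table. The $\chi^2$-divergence of this law from that of fair bits satisfies
\[
1+\chi^2=\Big(\frac{(1+\alpha^2)^d+(1-\alpha^2)^d}2\Big)^K\le e^{Kd^2\alpha^4/2}=e^{1/200}.
\]
The total variation distance is therefore below $1/10$, and the expected number of active steps is still at least $0.7\,T$.

The interval $J_k$ is determined by the history up to departure $k+1$, and so it is independent of $\sigma_k$. Consider the policy that spends the intervals $J_k$ with $\sigma_k=1$ in state $1$ and all other steps in state $0$. It gains $\alpha/4$ per step on these intervals and loses at most $2$ on each of them by moving. The learner's mean reward exceeds $\rho_0$ on at most $Kd$ steps, each time by $\alpha/4$. Hence
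\[
\E R_T\ge\frac\alpha4\,(0.35\,T-Kd)-2K\ge\frac{\alpha T}{20}.
\]
As $B\le\alpha T/40$, the assumed guarantee gives $\alpha T/40\le C(K\alpha)^{1/3}T^{2/3}$, that is, $\alpha^2T\le(40C)^3K$. Substituting $\alpha^2=1/(10d\sqrt K)$ and $K\le21B$ proves the claim.
\end{proof}

Our upper bounds also hold for the benchmark $\sum_t\rho^*(M_t)$ used by \citet{csz} and \citet{wl}, where $\rho^*$ is the optimal average reward. Indeed, \eqref{eq:up} implies $\rho^*(M_t)\le\tilde\rho+(\Lambda+1)e_t$. Both benchmarks refer to the realized MDPs. Neither accounts for how the environment would have reacted to a different policy.

Several questions remain open. With drifting transitions, we have only placed the smallest lag that allows adaptation between $2D+2$ and $4D+2$. The polynomial in $S$, $A$ and $D$ hidden in our bounds has not been optimized, and it is much larger than the factor $DS\sqrt A$ that \citet{oga} obtain with known variation. Finally, as the lag grows to $T$, the best additive term falls from $T^{2/3}$ to $\sqrt T$. Theorem~\ref{thm:price} limits how fast it can fall, but we do not know its exact order in between.

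\end{document}
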